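# A Short Proof of the Margin-based Bound for Ranking and of the Equivalence between AdaBoost and RankBoost

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of Rudin and Schapire (2009), a margin-based generalization bound for ranking. The proof invokes no concentration inequality, and it estimates neither the numerator nor the denominator of the empirical misranking rate. It also yields more: the exponent in the failure probability is linear, rather than quadratic, in the proportion of crucial pairs, and this order is optimal. We then give short proofs of the other two principal results of that paper. The progress bound for smooth margin ranking is the trapezoid inequality for a concave function, and the algorithm converges without the side condition previously imposed. The equivalence between AdaBoost and RankBoost follows from Hölder's inequality, with no duality theory.

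**Keywords:** ranking, generalization bounds, covering numbers, RankBoost, AdaBoost

## 1. Introduction

Suppose that a librarian is handed $m$ books at random. For some pairs of them she has a preference, and these pairs are called "crucial." We find a scoring function that agrees with nearly all of her preferences by a comfortable margin. Will it also agree with her about books she has not seen?

Two things separate this question from its counterpart in classification. The pairs share books, so they are dependent. Moreover, the number of crucial pairs is random, so the training error is a ratio of two random quantities. Rudin and Schapire (2009), cited below as RS, overcame both obstacles in their Theorem 2, which they call their main theorem. Our first purpose is to prove it more simply. Their paper has two further principal results, and we treat these as well.

- *Generalization bound:* Section 3 states a strengthening of Theorem 2 of RS. Its complete proof, in Section 6, consists of one short lemma and one chain of inequalities.

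- *Smooth margin ranking:* Section 4 recovers Theorems 7 and 8 of RS, the latter with one hypothesis fewer. A single second derivative replaces the appendix of RS.

- *AdaBoost and RankBoost:* Section 5 recovers Theorem 10 of RS and its consequences for the training errors of the two algorithms.

Before starting, we explain what is borrowed and what has changed.

The proof of the bound in RS builds on Bartlett (1998), Schapire et al. (1998) and Rudin et al. (2005), and we know of no other proof in the same generality. It first passes to a finite cover, using a mixture of four distributions. We keep this idea, in condensed form. It then bounds the sensitivities of the numerator and the denominator of the training error, applies the inequality of McDiarmid (1989) to each, and tunes an auxiliary tolerance to control the quotient. We dispense with all of this second part. Once the denominator is cleared, a large deviation of the ratio says only that one sum is nonnegative, and the probability of that is controlled by a calculation on a single pair. Pairs that are not crucial contribute zero to the sum, which is why the exponent improves.

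Both devices in that argument are classical. Clearing a random denominator is familiar from Fieller (1954). Averaging over collections of disjoint pairs is due to Hoeffding (1963). Clémençon et al. (2008) apply such averaging to the unconditional ranking risk, which has no random denominator. In the bipartite case, Agarwal et al. (2005) fix the denominator by conditioning on the labels, and they obtain an exponent of the same order as ours. General preferences provide no labels to condition on.

For smooth margin ranking, our model is the analysis for classification by Rudin et al. (2007), who write the progress of a step using an integral of $\tanh$. We observe that the integral remains useful for ranking even though the hyperbolic formulas are lost. The series in our convergence proof also comes from that work and from RS.

RS prove the equivalence between AdaBoost and RankBoost through duality for Bregman distances (Della Pietra et al., 2002; Collins et al., 2002), in order to handle minima at infinity. Ertekin and Rudin (2011) extend the equivalence to other objectives, and Kotłowski et al. (2011) give related regret bounds. The equivalence is easy at a finite minimizer, by comparing gradients. It is also easy when there is a constant hypothesis, by optimizing the intercept. The full theorem assumes neither, and neither does our proof.

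Sections 3, 4 and 5 contain the statements, and Sections 6, 7 and 8 the respective proofs. The three arguments are independent of one another, and none uses a result of RS.

## 2. Notation

The setting is that of RS. The training set $S=(x_1,\dots,x_m)$ is drawn iid from a distribution $\mathcal D$ on $\mathcal X$. The *truth function* $\pi:\mathcal X\times\mathcal X\to\{0,1\}$ satisfies $\pi(x,x')+\pi(x',x)\le1$ for all $x,x'$, and need not be transitive. An ordered pair is *crucial* if $\pi$ equals $1$ on it. We put
$$E:=\mathbb E_{x,x'\sim\mathcal D}[\pi(x,x')]\le\tfrac12 .$$
We assume that $E>0$ and, as in RS, that all sets and functions that occur are measurable.

For a set $A$ of ordered pairs, define
$$P(A):=\mathbb P_{x,x'\sim\mathcal D}\{(x,x')\in A\mid\pi(x,x')=1\},\qquad 
\hat P(A):=\frac{\sum_{i,k}\mathbf 1_A(x_i,x_k)\,\pi(x_i,x_k)}{\sum_{i,k}\pi(x_i,x_k)} .$$
The second quantity is defined whenever $S$ contains a crucial pair.

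The *margin* of $f:\mathcal X\to\mathbb R$ on a pair is $\Delta f(x,x'):=f(x)-f(x')$. Thus $P\{\Delta f\le0\}$ is the misranking probability, written $\mathbb P_{\mathcal D}\{\mathrm{misrank}_f\}$ in RS. The empirical margin error is $\hat P\{\Delta f\le\theta\}$, written there as $\mathbb P_S\{\mathrm{margin}_f\le\theta\}$.

## 3. The Margin-Based Bound

Let $\mathcal F$ be a nonempty class of real functions on $\mathcal X$. We measure its size as RS do.

**Definition 1** *A set $\mathcal G$ of functions is a $\theta$-sloppy $\varepsilon$-cover of $\mathcal F$ if, given any $f\in\mathcal F$ and any distribution $D$ on $\mathcal X$, some $g\in\mathcal G$ has $D\{|f-g|\ge\theta\}\le\varepsilon$. The least size of such a set is $\mathcal N(\mathcal F,\theta,\varepsilon)$.*

The following theorem is proved in Section 6.

**Theorem 2** *(Margin-based bound) Let $m\ge2$, $\theta>0$ and $0<\varepsilon\le1$. With probability at least*
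$$1-\mathcal N\Big(\mathcal F,\frac\theta4,\frac\varepsilon8\Big)\exp\Big[-\frac{mE\varepsilon^2}{12}\Big],$$
*the training set contains a crucial pair and every $f\in\mathcal F$ satisfies*
$$P\{\Delta f\le0\}\le\hat P\{\Delta f\le\theta\}+\varepsilon. \tag{1}$$

Theorem 2 of RS asserts (1) with probability at least
$$1-2\,\mathcal N\Big(\mathcal F,\frac\theta4,\frac\varepsilon8\Big)\exp\Big[-\frac{m(\varepsilon E)^2}{8}\Big].$$
This follows at once, since $E\le1/2$ gives $E/12\ge E^2/8$. Our restrictions on $\varepsilon$ and $m$ lose nothing. For $\varepsilon>1$, inequality (1) holds whenever its terms are defined, and for $m=1$ there are no training pairs.

The order $mE$ of the exponent cannot be improved. Give three points $a,b,c$ the probabilities $q/2,\,q/2,\,1-q$, where $0<q\le1/2$. Let the crucial pairs be $(a,c)$ and $(b,c)$, so that $E=q(1-q)$. Take $\mathcal F=\{\mathbf 1_{\{a\}}\}$, $\theta=1/2$ and $\varepsilon=1/4$. The misranking probability is $1/2$, so (1) fails whenever $S$ contains $a$ and $c$ but not $b$. As $m\to\infty$, this event has probability $(1-o(1))(1-q/2)^m$, and $1-q/2\ge e^{-q}\ge e^{-2E}$.

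## 4. Smooth Margin Ranking

Theorem 2 favors large margins, and the smooth margin ranking algorithm of RS is designed to find them. Given weak rankers $h_1,\dots,h_n:\mathcal X\to\{0,1\}$, let $\mathbf M$ have one row for each crucial training pair $ik$, with entries $M_{ik,j}=h_j(x_i)-h_j(x_k)$. For nonzero $\lambda\ge0$, RankBoost's objective, the smooth margin and the margin are
$$\tilde F(\lambda):=\sum_{ik}e^{-(\mathbf M\lambda)_{ik}},\qquad \tilde G(\lambda):=\frac{-\ln\tilde F(\lambda)}{\|\lambda\|_1},\qquad \mu(\lambda):=\min_{ik}\frac{(\mathbf M\lambda)_{ik}}{\|\lambda\|_1}.$$
Let $\rho:=\max_\lambda\mu(\lambda)$. The algorithm starts at a point $\lambda_1$ with $\tilde G(\lambda_1)>0$. We set aside the trivial case in which one weak ranker already has margin $1$. Then $\mathbf M$ has at least two rows, so $\tilde G<\mu\le\rho$.

At iteration $t$, put $s_t:=\|\lambda_t\|_1$ and $g_t:=\tilde G(\lambda_t)$, and give row $ik$ the weight $e^{-(\mathbf M\lambda_t)_{ik}}/\tilde F(\lambda_t)$. The *edge* of a column is its weighted mean. The algorithm selects a column $j_t$ with edge $r_t\ge\rho$. The column of largest edge qualifies, as one sees by averaging the edges against a maximizer of $\mu$. Thus $g_t<\rho\le r_t<1$.

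Let $d_{t+},d_{t-},d_{t0}$ be the total weights of the entries $1,-1,0$ in column $j_t$, and put
$$\tau_t(a):=d_{t+}e^{-a}+d_{t-}e^{a}+d_{t0}.$$
The algorithm increases coordinate $j_t$ of $\lambda_t$ by the solution $\alpha_t>0$ of
$$-\tau_t'(\alpha_t)=g_t\,\tau_t(\alpha_t). \tag{2}$$
In Section 7 we check that this step is well defined when $g_t>0$, and we prove the next two theorems.

**Theorem 3** *(Progress at each step; RS, Theorem 7) If $0\le g_t<r_t<1$ and $d_{t0}\le\frac23(1-r_t)(1-r_t^2)$, then a step satisfying (2) gives*
$$g_{t+1}-g_t\ge\frac{\alpha_t(r_t-g_t)}{2s_{t+1}} .$$

**Theorem 4** *(Convergence to the maximum margin) Smooth margin ranking satisfies $g_t\to\rho$ and $\mu(\lambda_t)\to\rho$.*

Theorem 8 of RS reaches the same conclusion assuming that $d_{t0}<\frac23(1-r_t)(1-r_t^2)$ at every iteration. Theorem 4 does not need this assumption.

## 5. AdaBoost and RankBoost

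Now let the training instances form two nonempty classes $Y_+$ and $Y_-$, with labels $y_i=\pm1$, and let the crucial pairs be $Y_+\times Y_-$. The $h_j$ may take any real values, and $\lambda$ ranges over $\mathbb R^n$. Put $M^{Ada}_{ij}:=y_ih_j(x_i)$ and
$$F_\pm(\lambda):=\sum_{i\in Y_\pm}e^{-(\mathbf M^{Ada}\lambda)_i}.$$
AdaBoost's objective is $F=F_++F_-$, and RankBoost's factors as $\tilde F=F_+F_-$. RS call $F_+-F_-$ the *F-skew*. A sequence *minimizes* a function if the values along it tend to the infimum, which need not be attained. The results below are proved in Section 8.

**Theorem 5** *(Equivalence of the objectives; RS, Theorem 10) A sequence whose F-skew tends to $0$ minimizes $F$ if and only if it minimizes $\tilde F$.*

**Corollary 6** *(The constant hypothesis; RS, Corollaries 11 and 13) Suppose that some $h_j$ is identically $1$. If $\lambda_t$ minimizes $F$, then its F-skew tends to $0$ and it minimizes $\tilde F$. If $\lambda_t$ minimizes $\tilde F$, then adding $b_t:=\frac12\ln\big(F_+(\lambda_t)/F_-(\lambda_t)\big)$ to the coefficient of that hypothesis gives a sequence that minimizes $F$.*

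To pass from objectives to error counts, we use a statement about arbitrary matrices.

**Theorem 7** *(Equal training errors) Let $\mathbf B$ be a real matrix and $F_{\mathbf B}(\lambda):=\sum_ie^{-(\mathbf B\lambda)_i}$. There are $\ell_i\in(-\infty,\infty]$ such that $(\mathbf B\lambda_t)_i\to\ell_i$ along every sequence that minimizes $F_{\mathbf B}$. In particular, if no $\ell_i$ is zero, then $\#\{i:(\mathbf B\lambda_t)_i\le0\}$ has the same limit along all such sequences.*

Taking $\mathbf B=\mathbf M$ gives Theorem 12 of RS: barring limiting ties, all sequences that minimize $\tilde F$ reach the same area under the ROC curve. Taking $\mathbf B=\mathbf M^{Ada}$ and using Corollary 6 gives their Theorem 14, the corresponding statement for misclassification error.

## 6. Proofs from Section 3

We first treat one fixed set of pairs.

**Lemma 8** *Let $A$ be a set of ordered pairs and let $0<\eta\le1/2$. The probability that $S$ has no crucial pair or has $\hat P(A)\le P(A)-\eta$ is at most $(1-E\eta^2)^{\lfloor m/2\rfloor}$.*

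**Proof** Write $p=P(A)$, and let $e=\{i,k\}$ be a pair of distinct indices. With probability $2E$, one of the two orderings of $x_i,x_k$ is crucial. Given that this happens, the crucial ordering $w$ has law $P$. In that case put
$$Z_e:=\eta\,\big(p-\eta-\mathbf 1_A(w)\big),$$
and otherwise put $Z_e:=0$. The event in the lemma is exactly $\{\sum_eZ_e\ge0\}$.

Given that $e$ has a crucial ordering, $Z_e$ has mean $-\eta^2$ and second moment $\eta^2\big(p(1-p)+\eta^2\big)\le\eta^2/2$. Since $|Z_e|\le1$, and $\exp z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\exp Z_e\le1+2E\big(-\eta^2+\eta^2/2\big)=1-E\eta^2. \tag{3}$$

A *matching* is a set $W$ of $\lfloor m/2\rfloor$ disjoint pairs of indices. By symmetry, the average of $\sum_{e\in W}Z_e$ over all matchings is a positive multiple of $\sum_eZ_e$. Convexity of the exponential therefore gives
$$\mathbf 1_{[\sum_eZ_e\ge0]}\le\operatorname*{average}_W\ \prod_{e\in W}\exp Z_e .$$
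The factors in each product are independent. Take expectations and apply (3). ■

**Proof** *(of Theorem 2)* Let $\mathcal G$ be a smallest $\theta/4$-sloppy $\varepsilon/8$-cover, which we may assume finite. Apply Lemma 8 with $\eta=\varepsilon/2$ to each set $\{\Delta g\le\theta/2\}$, and note that $\lfloor m/2\rfloor\ge m/3$. Except with probability at most $|\mathcal G|\exp(-mE\varepsilon^2/12)$, the distribution $\hat P$ is defined and
$$P\{\Delta g\le\theta/2\}\le\hat P\{\Delta g\le\theta/2\}+\varepsilon/2\quad\text{for all }g\in\mathcal G. \tag{4}$$

Fix such a training set and any $f\in\mathcal F$. Choose $P$ or $\hat P$ by a fair coin, draw a pair from it, and choose one of the two members by another fair coin. Definition 1, applied to the law of the resulting point, gives $g\in\mathcal G$ such that $|f-g|\ge\theta/4$ at this point with probability at most $\varepsilon/8$. Hence the set $T$ of pairs having a member at which $|f-g|\ge\theta/4$ satisfies $\frac14\big(P(T)+\hat P(T)\big)\le\varepsilon/8$. Outside $T$ we have $|\Delta f-\Delta g|<\theta/2$. Using this fact, then (4), and then this fact again,
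$$\begin{aligned}
P\{\Delta f\le0\}&\le P\{\Delta g\le\theta/2\}+P(T)\\
&\le\hat P\{\Delta g\le\theta/2\}+\varepsilon/2+P(T)\\
&\le\hat P\{\Delta f\le\theta\}+\varepsilon/2+P(T)+\hat P(T)\\
&\le\hat P\{\Delta f\le\theta\}+\varepsilon .
\end{aligned}$$
■

## 7. Proofs from Section 4

We drop the subscript $t$ when discussing a single step. Let $u:=-\tau'/\tau$. Then $u(a)$ is the mean of the chosen column under the weights obtained after a step of size $a$, and $u(0)=r$. Since $\tau''=\tau-d_0$,
$$-u'=1-\frac{d_0}{\tau}-u^2. \tag{5}$$
This is the variance of the column under the same weights. The column is not constant, because $0<r<1$, so $0<-u'\le1$. As $a\to\infty$, $u(a)$ tends to the least entry of the column, which is at most $0$. Equation (2) reads $u(\alpha)=g$, and so it has a unique positive solution when $0<g<r$.

A step multiplies $\tilde F$ by $\tau(\alpha)$. Consequently
$$J_t:=s_{t+1}(g_{t+1}-g_t)=-\ln\tau(\alpha)-g\alpha=\int_0^\alpha\big(u(a)-g\big)\,da>0. \tag{6}$$
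In particular, $g_t$ increases and stays positive.

**Proof** *(of Theorem 3)* Differentiating (5) gives
$$u''=u\Big(\frac{3d_0}{\tau}-2(1-u^2)\Big).$$
On $[0,\alpha]$ we have $0\le u\le r$. Since $d_+\ge d_-$, we also have $\tau\ge2d_-+d_0=1-r$. The hypothesis now gives $3d_0/\tau\le2(1-r^2)\le2(1-u^2)$, so $u$ is concave on $[0,\alpha]$. It therefore lies above the chord from $(0,r)$ to $(\alpha,g)$, and the integral in (6) is at least $\alpha(r-g)/2$. ■

**Proof** *(of Theorem 4)* The $g_t$ increase to a limit $g_\infty\le\rho$. Suppose that $\delta:=\rho-g_\infty>0$. In every step, $u-g$ starts at a value of at least $\delta$ and has slope at least $-1$. Thus $\alpha_t\ge\delta$ and $J_t\ge\delta^2/2$. In particular, $s_t\to\infty$.

By (2), $g\tau(\alpha)\le e^{-\alpha}$, so (6) gives
$$J_t\ge(1-g_t)\alpha_t+\ln g_t\ge\delta\alpha_t+\ln g_1 .$$
The two lower bounds on $J_t$ imply $\alpha_t\le CJ_t$, where $C:=\delta^{-1}+2\delta^{-3}\ln(1/g_1)$. For $K<L$ we obtain
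$$1-\frac{s_K}{s_L}=\sum_{t=K}^{L-1}\frac{\alpha_t}{s_L}\le\sum_{t=K}^{L-1}\frac{\alpha_t}{s_{t+1}}\le C(g_L-g_K).$$
Letting $L\to\infty$ and then $K\to\infty$ gives $1\le0$. Hence $g_\infty=\rho$, and $g_t<\mu(\lambda_t)\le\rho$ completes the proof. ■

## 8. Proofs from Section 5

**Proof** *(of Theorem 5)* Suppose that $\lambda_t$ minimizes $F$, and write $\inf F=2c$. Since the F-skew vanishes, $F_\pm(\lambda_t)\to c$, and so $\tilde F(\lambda_t)\to c^2$. We must show that $\tilde F(\lambda)\ge c^2$ for every $\lambda$, and we may assume $c>0$. For $0<\sigma<1$, Hölder's inequality gives
$$2c\le F\big((1-\sigma)\lambda_t+\sigma\lambda\big)\le F_+(\lambda_t)^{1-\sigma}F_+(\lambda)^\sigma+F_-(\lambda_t)^{1-\sigma}F_-(\lambda)^\sigma .$$
Let $t\to\infty$ and divide by $c$:
$$2\le\big(F_+(\lambda)/c\big)^\sigma+\big(F_-(\lambda)/c\big)^\sigma .$$
Equality holds at $\sigma=0$, so the derivative of the right side there is nonnegative. That derivative is $\ln\big(\tilde F(\lambda)/c^2\big)$, as required.

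For the converse we use, as RS do, the identity $F^2=4\tilde F+(F_+-F_-)^2$. If $\lambda_t$ minimizes $\tilde F$ and its F-skew vanishes, then $F(\lambda_t)^2\to4\inf\tilde F\le(\inf F)^2$. ■

**Proof** *(of Corollary 6)* Adding $b_t$ to the intercept changes both $F_+(\lambda_t)$ and $F_-(\lambda_t)$ into their geometric mean. This preserves $\tilde F$ and makes the F-skew zero, so Theorem 5 gives the second claim. It also shows that $\inf F\le2\tilde F(\lambda_t)^{1/2}$, whence
$$\big(F_+(\lambda_t)-F_-(\lambda_t)\big)^2=F(\lambda_t)^2-4\tilde F(\lambda_t)\le F(\lambda_t)^2-(\inf F)^2 .$$
Together with Theorem 5, this gives the first claim. ■

**Proof** *(of Theorem 7)* We adapt the parallelogram argument for nearest points in Hilbert space. Put $v_i(\lambda):=e^{-(\mathbf B\lambda)_i/2}$. Then
$$\|v(\lambda)-v(\lambda')\|_2^2=F_{\mathbf B}(\lambda)+F_{\mathbf B}(\lambda')-2F_{\mathbf B}\Big(\frac{\lambda+\lambda'}2\Big)\le F_{\mathbf B}(\lambda)+F_{\mathbf B}(\lambda')-2\inf F_{\mathbf B}.$$
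So $v(\lambda_t)$ is Cauchy along every minimizing sequence, and any two such sequences give the same limit $v^*$. Take $\ell_i:=-2\ln v_i^*$, with $\ell_i=\infty$ if $v_i^*=0$. ■

## 9. Conclusions

The margin-based bound for ranking needs only a mean and a second moment for one pair, an average over matchings, and the definition of a sloppy cover. Treating the ratio as a single sum shortens the proof and improves the order of the exponent from $mE^2\varepsilon^2$ to $mE\varepsilon^2$. The progress bound for smooth margin ranking and the equivalence between AdaBoost and RankBoost each reduce to one convexity argument.

## References

S. Agarwal, T. Graepel, R. Herbrich, S. Har-Peled, and D. Roth. Generalization bounds for the area under the ROC curve. *Journal of Machine Learning Research*, 6:393–425, 2005.

P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 44(2):525–536, 1998.

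S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *The Annals of Statistics*, 36(2):844–874, 2008.

M. Collins, R. E. Schapire, and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 48:253–285, 2002.

S. Della Pietra, V. Della Pietra, and J. Lafferty. Duality and auxiliary functions for Bregman distances. Technical Report CMU-CS-01-109R, Carnegie Mellon University, 2002.

Ş. Ertekin and C. Rudin. On equivalence relationships between classification and ranking algorithms. *Journal of Machine Learning Research*, 12:2905–2929, 2011.

E. C. Fieller. Some problems in interval estimation. *Journal of the Royal Statistical Society, Series B*, 16(2):175–185, 1954.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

W. Kotłowski, K. Dembczyński, and E. Hüllermeier. Bipartite ranking through minimization of univariate loss. In *Proceedings of the International Conference on Machine Learning*, 2011.

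C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics 1989*, pages 148–188. Cambridge University Press, 1989.

C. Rudin and R. E. Schapire. Margin-based ranking and an equivalence between AdaBoost and RankBoost. *Journal of Machine Learning Research*, 10:2193–2232, 2009.

C. Rudin, C. Cortes, M. Mohri, and R. E. Schapire. Margin-based ranking meets boosting in the middle. In *Proceedings of the Eighteenth Annual Conference on Learning Theory*, pages 63–78, 2005.

C. Rudin, R. E. Schapire, and I. Daubechies. Analysis of boosting algorithms using the smooth margin function. *The Annals of Statistics*, 35(6):2723–2768, 2007.

R. E. Schapire, Y. Freund, P. Bartlett, and W. S. Lee. Boosting the margin: A new explanation for the effectiveness of voting methods. *The Annals of Statistics*, 26(5):1651–1686, 1998.
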